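# Zero-Knowledge Privacy from Local Averages: A Short Proof for Graph Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gehrke, Lui and Pass proved that four statistics of a social network can be released with zero-knowledge privacy by adding Laplace noise: the average degree, and the distances to being connected, Eulerian and cycle-free. We give a short, self-contained proof of their theorem. Up to a small bias and a known shift, each statistic is an average of bounded local vertex weights, and one exponential moment shows that every such average is private. No approximation algorithm is invoked and no success probability is amplified. The proof covers the full range of parameters. It also removes the additive term from the privacy guarantee in the main range, and it needs fewer samples for the average degree.

## 1 Introduction

In a social network, much of what is private about a person can be inferred from the people around her. Differential privacy [DMNS06] limits the influence of her own record on a published statistic, but allows the statistic to describe her circle of friends accurately. Gehrke, Lui and Pass [GLP11] therefore proposed *zero-knowledge privacy*. It asks that the published value can be simulated from a small random sample of the network, with her record removed.

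Their theorem on graphs [GLP11, Theorem 26] achieves this for four statistics, and its proof has three layers.

1. Four sublinear algorithms, three by Marko and Ron [MR09] and one by Goldreich and Ron [GR08], approximate the statistics with probability $2/3$.
2. A median of repeated runs reduces the failure probability to $e^{-K}$.
3. A general reduction [GLP11, Proposition 12] clips the estimate to the range of the statistic, and bounds the privacy loss separately on success and on failure.

The average degree algorithm has since been simplified considerably [Ses15, ERS19, ES26]. The shortest proof that we can assemble from the literature uses the version of Eden and Seshadhri [ES26]. That proof still has all three layers, and still depends on the analyses of four algorithms.

### 1.1 Towards a Direct Proof

Laplace noise of scale $\lambda$ hides an estimation error $Z$ whenever $\mathbb{E}\,e^{|Z|/\lambda}$ is close to $1$. For a plain sample average, exponential moments factor over the samples and can be bounded at once. So there is no need to pass through failure probabilities, provided that each statistic is an average of small weights. The obvious weights are not always small enough.

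**Example** (Stars)**.** In a disjoint union of stars with $d$ leaves each, the average degree is $2d/(d+1)$. A sample of far fewer than $d$ vertices usually contains only leaves, and suggests the answer $1$. Now divide the two units of degree of each edge between its ends *in inverse proportion to their degrees*. Every vertex, center or leaf, receives exactly $2d/(d+1)$.

We will see that in any graph with $m$ edges, this rule gives each vertex at most $\sqrt{2m}$.

### 1.2 Our Results

We prove the theorem of [GLP11] for the same mechanisms and the same models of aggregate information (Theorem 5). Apart from elementary inequalities, the only result we quote is Euler's theorem on trails. There are two steps.

**Step #1. Local averages are private:** Proposition 3 goes directly from a bound on the weights to a privacy guarantee. Its moment calculation is the textbook one behind the Bernstein and Chernoff bounds. The comparison of densities (Lemma 2) is implicit in the proof of [GLP11, Proposition 12]. Tětek [Tet22, Lemmas 7 and 8] makes that comparison explicitly through exponential moments, in order to obtain differential privacy, and his is the closest argument to ours. He derives the moments from an assumed tail bound, restricts $\epsilon$ to be small, and loses a constant factor in $\epsilon$. Computing the moment directly is shorter, and it gives the exact noise levels that the theorem prescribes. This step is in Section 2.

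**Step #2. The four statistics are local averages:** One construction handles all three distances. It counts components by giving each vertex a share of its own component, an idea of Chazelle, Rubinfeld and Trevisan [CRT05]. Relating these distances to counts of components, edges and odd vertices goes back to [GR97, MR09].

We claim no novelty for the formula for the Eulerian distance. Dabrowski, Golovach, van 't Hof and Paulusma [DGHP16] prove a related exact formula for prescribed degree parities, using matchings and exchange arguments. For Euler trails it is enough to look at three odd vertices at a time.

Our weights for the average degree are a fractional form of the rule in [Ses15, ERS19, ES26], which charges each edge to its end of lower degree. The fractional form needs no ordering of the vertices. This step is in Section 3.

## 2 Zero-Knowledge Privacy of Local Averages

### 2.1 Definitions

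Graphs are simple and have vertex set $[n]$, where $n\ge2$. Vertices may carry personal data, which our statistics ignore. The graph $G_{-i}$ is obtained from $G$ by erasing the data of vertex $i$ and deleting its edges.

We write $Lap(\lambda)$ for independent noise with density $f_\lambda(x)=\frac{1}{2\lambda}e^{-|x|/\lambda}$. Two random variables are **$\gamma$-close** if the probabilities they assign to any event are within a factor $e^\gamma$ of each other.

**Definition 1** ([GLP11])**.** Let $agg$ be a class of randomized algorithms. A mechanism $San$ on a class $\mathcal G$ of graphs is **$\gamma$-zero-knowledge private with respect to** $agg$ if some $T\in agg$ has the following property. Each adversary $Adv$ has a simulator $S$ such that, for all $G\in\mathcal G$, $i\in[n]$ and auxiliary inputs $z$, the output of $Adv(z)$ interacting with $San(G)$ is $\gamma$-close to $S(z,T(G_{-i}),i,n)$.

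We use two classes from [GLP11]. In both, $T$ draws $k$ uniformly random vertices, with replacement if it wishes, and explores the graph from each.

- In $RSE(k,s)$, each exploration visits at most $s$ vertices, including its starting point.
- In $RSN(k,2)$, each exploration stays within distance $2$ of its starting point.

Visiting a vertex reveals its degree, as in the algorithms of [MR09, GR08] that [GLP11] places in these classes. Bounds on $k$ and $s$ are rounded up to positive integers. Increasing $k$ or $s$ preserves privacy, since $T$ can ignore the surplus.

### 2.2 Sampling Error vs. Laplace Noise

**Lemma 2.** *Let $g:\mathcal G\to\mathbb R$, and suppose that $T\in agg$ satisfies*

$$\mathbb E\, e^{|T(G_{-i})-g(G)|/\lambda}\le e^{\gamma}\qquad\text{for all } G\in\mathcal G,\ i\in[n].$$

*Then $San(G)=g(G)+Lap(\lambda)$ is $\gamma$-zero-knowledge private with respect to $agg$.*

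*Proof.* The simulator receives $Y=T(G_{-i})$ and runs the adversary on the message $Y+Lap(\lambda)$. This message has density $\mathbb E f_\lambda(x-Y)$ at $x$. Put $W=e^{|Y-g(G)|/\lambda}$. By the triangle inequality, $f_\lambda(x-Y)/f_\lambda(x-g(G))$ lies between $1/W$ and $W$. Taking expectations and using Jensen's inequality gives

$$e^{-\gamma}\le\frac1{\mathbb E W}\le \mathbb E\frac1W\le\frac{\mathbb E f_\lambda(x-Y)}{f_\lambda(x-g(G))}\le \mathbb E W\le e^\gamma .$$

So the real and simulated messages are $\gamma$-close, and hence so are the adversary's outputs. □

In the next proposition, "exploration" may refer to either $RSE$ or $RSN$. The parameters $\Delta$, $a$ and $b$ account for the removal of a person, the bias, and the known shift.

**Proposition 3.** *Let $g:\mathcal G\to\mathbb R$, and fix $a,A,B>0$, $\Delta\ge0$, $K\ge1$ and $b\in\mathbb R$. Suppose that in every graph $H=G_{-i}$ with $G\in\mathcal G$ and $i\in[n]$, one exploration from $v$ determines a weight $w_H(v)\in[0,B]$. Suppose also that the average $\mu=\frac1n\sum_v w_H(v)$ satisfies*

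$$\mu\le A\qquad\text{and}\qquad |g(G)-(\mu-b)|\le\Delta+a .$$

*Then for $0<\epsilon\le K$, the mechanism $g(G)+Lap\big(\frac{\Delta+3a}{\epsilon}\big)$ is $\epsilon$-zero-knowledge private with respect to $k=\lceil KAB/a^2\rceil$ random samples with such explorations.*

Intuitively, the noise is calibrated to hide a displacement of $\Delta+3a$. The hypothesis uses up $\Delta+a$, and we show that sampling costs no more than a displacement of $2a$.

*Proof.* Let $\lambda=(\Delta+3a)/\epsilon$. If $a>A$, the constant $-b$ is within $\Delta+2a$ of $g(G)$, and Lemma 2 applies to the algorithm that outputs it. So assume $a\le A$.

Let $T$ output $\bar X-b$, where $\bar X$ is the average weight of $k$ independent uniform vertices. Put $Z=\bar X-\mu$. The weight $X$ of one sample has $\mathbb E X^2\le B\mu\le AB$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\,e^{\theta X}\le 1+\theta\mu+\theta^2AB\le e^{\theta\mu+\theta^2AB}\qquad\text{for }|\theta|\le 1/B.$$

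Let $t=K/a$. Then $t/k\le a/(AB)\le 1/B$, so we may take $\theta=\pm t/k$ and multiply over the $k$ samples:

$$\mathbb E\,e^{t|Z|}\le \mathbb E\,e^{tZ}+\mathbb E\,e^{-tZ}\le 2e^{t^2AB/k}\le 2e^{K}\le e^{2K}=e^{2at}.$$

As $\epsilon\le K$, we have $t\lambda\ge1$. Jensen's inequality for the concave function $x\mapsto x^{1/(t\lambda)}$ now gives $\mathbb E\,e^{|Z|/\lambda}\le e^{2a/\lambda}$. Therefore

$$\mathbb E\,e^{|T(H)-g(G)|/\lambda}\le e^{(\Delta+a)/\lambda}\;\mathbb E\,e^{|Z|/\lambda}\le e^{(\Delta+3a)/\lambda}=e^\epsilon,$$

and Lemma 2 applies. □

## 3 Graph Properties as Local Averages

Let $\mathcal G_n$ be the class of graphs of maximum degree at most $d$, where $d\ge1$ is public, and let $M=dn/2$. For a property $\Pi$, let $ed(G,\Pi)$ be the least number of edge insertions and deletions that give $G$ the property, and let $dist(G,\Pi)=ed(G,\Pi)/M$. As in [GLP11], no degree bound is imposed on the edited graph.

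The properties $Conn$, $CycF$ and $Eul$ are those of being connected, having no cycle, and having a trail that uses every edge. The trail may be open or empty. We write $\bar d(G)$ for the average degree.

### 3.1 Counting Edits

If $H$ has $m$ edges and $c$ components, then

$$ed(H,Conn)=c-1\qquad\text{and}\qquad ed(H,CycF)=m-n+c. \tag{1}$$

Indeed, one edit can merge two components but no more, and a largest forest in $H$ has $n-c$ edges.

Call a vertex *odd* if its degree is odd. Call a component *even* if it has an edge but no odd vertex. Define

$$\Phi(H)=\tfrac12\,\#\{\text{odd vertices}\}+\#\{\text{even components}\}.$$

**Lemma 4.** *Every graph $H$ satisfies $ed(H,Eul)=\max\{\Phi(H)-1,\,0\}$.*

*Proof.* Start from an Eulerian graph with its trail, and make $j$ edits to reach $H$. A deletion cuts one trail into at most two, and an inserted edge is a new trail. So the edges of $H$ split into at most $j+1$ trails. Every even component contains one of these trails, and every odd vertex is an end of one. Hence $\Phi(H)\le j+1$.

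For the other direction, note that each component has an even number of odd vertices. So each component with an edge contributes a positive integer to $\Phi$. If $\Phi\le1$, all edges lie in one component and at most two vertices are odd. Euler's theorem states that such a graph is Eulerian. It remains to show that if $\Phi\ge2$, some edit lowers $\Phi$ by $1$.

Suppose two components have edges. Choose a vertex in each, odd if possible, and join the two. Each end lowers $\Phi$ by $\frac12$: either an odd vertex is lost, or an even component is lost and an odd vertex is gained. The merged component is not even, since each side now has an odd number of odd vertices.

Otherwise one component has all the edges, and it has at least four odd vertices. Take three of them. If two of the three are nonadjacent, join them. If not, they form a triangle, and we delete one of its edges. Either way the component stays connected, loses two odd vertices, and keeps at least two. □

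### 3.2 Releasing the Four Statistics

**Theorem 5.** *Let $\epsilon,\delta>0$, let $K$ be a positive integer, and let $s=\lceil 6/(\delta d)\rceil$. On $\mathcal G_n$, each mechanism below is $\big(\epsilon+e^{-(K-\epsilon/\delta)}\big)$-zero-knowledge private with respect to the stated class. If $\epsilon\le K$, it is $\epsilon$-zero-knowledge private.*

1. *$dist(G,Conn)+Lap\big(\frac{2/n+\delta}{\epsilon}\big)$, for $RSE(k,s)$ with $k=\lceil 36K/(\delta d)^2\rceil$.*
2. *$dist(G,Eul)+Lap\big(\frac{4/n+\delta}{\epsilon}\big)$, for $RSE(k,s)$ with $k=\lceil 36K/(\delta d)^2\rceil$.*
3. *$dist(G,CycF)+Lap\big(\frac{2/n+\delta}{\epsilon}\big)$, for $RSE(k,s)$ with $k=\lceil 81K/\delta^2\rceil$.*
4. *$\bar d(G)+Lap\big(\frac{2d/n+\delta L}{\epsilon}\big)$, for $RSN(k,2)$ with $k=\lceil 9K\sqrt{n/L}/\delta^2\rceil$. Here $L>0$, and the input is restricted to graphs with $\bar d(G)\le L$.*

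This contains Theorem 26 of [GLP11]. Parts 1–3 have the same orders of $k$ and $s$ as there. For part 4, that theorem also assumes that $\delta<\frac12$ and that no vertex is isolated, so $L\ge1$. Our $k$ is then $O(K\sqrt n/\delta^2)$, compared with its $O(K\sqrt n\log^2 n\cdot\delta^{-9/2}\log(1/\delta))$.

*Proof.* First let $\epsilon\le K$. We fix $G$ and $H=G_{-i}$, and give weights for Proposition 3. All degrees and components below are those of $H$.

**The three distances:** By (1) and Lemma 4,

$$ed(H,\Pi)=\sum_v x(v)+N-r, \tag{2}$$

where $N$ is the number of *counted* components, and the terms are as follows.

| $\Pi$ | $x(v)$ | counted components | $r$ |
|---|---|---|---|
| $Conn$ | $0$ | all | $1$ |
| $Eul$ | $\frac12$ if $v$ is odd, otherwise $0$ | the even ones | $1$ |
| $CycF$ | $\frac12\deg v$ | all | $n$ |

The one exception is $\Pi=Eul$ with $H$ edgeless, where the two sides of (2) differ by $1$.

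Let $\kappa(v)=1/|C|$ if the component $C$ of $v$ is counted and has fewer than $s$ vertices, and let $\kappa(v)=0$ otherwise. Define

$$w_H(v)=\frac2d\,\big(x(v)+\kappa(v)\big),\qquad\text{so that}\qquad \mu=\frac1M\sum_v\big(x(v)+\kappa(v)\big).$$

A search from $v$ either reaches $s$ vertices or first sees all of $C$, and in both cases it determines $w_H(v)$. The weight is at most $B=2/d$ for $Conn$. The same holds for $Eul$, because odd vertices have $\kappa=0$. For $CycF$ the weight is at most $1+2/d$, so we take $B=3$.

The sum $\sum_v\kappa(v)$ is the number of counted components with fewer than $s$ vertices. It falls short of $N$ by at most $n/s\le\delta M/3$. By (2), $\mu-r/M$ is therefore within $\delta/3$ of $dist(H,\Pi)$, with a further $1/M\le 2/n$ in the exceptional case. Moreover, $G$ and $H$ differ in at most $d$ edges, so their distances to $\Pi$ differ by at most $d/M=2/n$.

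Now apply Proposition 3 with $A=B$, $a=\delta/3$ and $b=r/M$, taking $\Delta=4/n$ for $Eul$ and $\Delta=2/n$ otherwise. This gives parts 1–3.

**The average degree:** Summing over the neighbors $u$ of $v$, define

$$w_H(v)=\sum_{u\sim v}\frac{2\deg u}{\deg u+\deg v}.$$

An exploration of radius $2$ determines this weight. Every edge contributes a total of $2$ to its two ends, so $\mu=\bar d(H)\le L$ and $|\bar d(G)-\mu|\le 2d/n$. An isolated vertex has weight $0$. For any other vertex, the AM–GM and Cauchy–Schwarz inequalities give

$$w_H(v)\le\sum_{u\sim v}\sqrt{\frac{\deg u}{\deg v}}\le\sqrt{\sum_{u\sim v}\deg u}\le\sqrt{nL}.$$

Proposition 3 with $A=L$, $B=\sqrt{nL}$, $a=\delta L/3$, $b=0$ and $\Delta=2d/n$ gives part 4.

**The range $\epsilon>K$:** Here no samples are needed. Let $T$ output the value of the statistic on the edgeless graph. Its error is at most $R$, where $R=1$ in parts 1–3 (as $G$ has at most $M$ edges) and $R=L$ in part 4. The noise has scale at least $\delta R/\epsilon$. So Lemma 2 applies with

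$$\gamma=\epsilon/\delta=K+(\epsilon/\delta-K)\le\epsilon+e^{\epsilon/\delta-K}.$$

□

**Remark.** Our definition of $Eul$ is that of [GLP11], which allows isolated vertices. If Eulerian graphs are required to be connected, regard each isolated vertex as an even component. In the proof of Lemma 4, let the trails cover all vertices, with one-vertex trails allowed, and treat every component like one with an edge. The same argument gives $ed(H,Eul)=\Phi(H)-1$, and Theorem 5 is unchanged.

**Remark.** The general reduction from sample complexity to privacy [GLP11, Proposition 12] also follows from Lemma 2, whose proof works verbatim in $\mathbb R^m$ with the $L_1$ norm. Suppose $g$ has sensitivity $\Delta$, takes values in a cube of $L_1$-diameter $R$, and can be estimated to within $\delta$ with probability at least $1-\beta$. Run the estimator with one record concealed and project its output onto the cube. The error is always at most $R$, and it is at most $\Delta+\delta$ with probability at least $1-\beta$. So we may take $e^\gamma=(1-\beta)e^{(\Delta+\delta)/\lambda}+\beta e^{R/\lambda}$, which is their bound.
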